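\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem*{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gauss}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\trace}{\mathrm{Tr}}
\newcommand{\cx}{\le_{\mathrm{cx}}}

\begin{document}

\title{The Exact Worst-Case Price of Non-Gaussian Noise\\ in Persuasion-Based Sensor Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor can steer a strategic controller, or an attacker, by choosing what to disclose about the state of a linear plant. For Gaussian noise, Sayin and Ba\c{s}ar showed that the attainable covariance matrices of the posterior estimates are exactly the solutions of a linear matrix inequality, and they posed the case of other distributions as an open problem. We determine how much of the solution set remains attainable, in the worst case over plants, when the noise is built from independent copies of an arbitrary law $\mu$ with zero mean and identity covariance. The horizon is finite, and the sensor may apply any causal randomized rule to perfect measurements of the control-free state. We prove that the solution set scaled by $c$ is attainable in every plant if, and only if, $\mu$ dominates $\Gauss(0,cI)$ in the convex order. The largest such $c$ is also the exact worst-case fraction of the Gaussian benefit of persuasion that the sensor retains. It equals $\pi/4$ for Laplace noise, and it equals one only for Gaussian noise. It vanishes when the convex hull of the support has its boundary at a finite distance $b$ from the mean. In that case, if $\mu$ has a moment of order above two, the best factor for state dimension $m$ and horizon $\kappa$ lies asymptotically between $b^2/(2\ln\min\{\kappa,m^2\})$ and $b^2/(2\ln\min\{\kappa,m\})$.
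\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{hoever} drives a control system, legitimately or not, acts on what the sensors report. A sensor that commits to an encoding rule can therefore influence the actions of an attacker without ever detecting the attack. This is the idea behind the persuasion-based defense of Sayin and Ba\c{s}ar \cite{SB}, which builds on Bayesian persuasion \cite{KG}. With linear dynamics and quadratic costs, an encoding rule matters only through the covariance matrices of the posterior estimates that it induces. The design problem thus comes down to knowing which sequences of such matrices can be induced.

For Gaussian noise the answer is known. Tamura \cite{Tamura} bounded the one-stage problem by a semi-definite program (SDP) and showed that the bound is attained for Gaussian priors. This was carried over to Gauss-Markov processes in \cite{SAB}. The central result of \cite{SB} is that a linear matrix inequality (LMI), which is necessary under every distribution, is also sufficient under the Gaussian one. Robust sensor design then becomes an SDP.

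Physical disturbances, however, are often bounded, one-sided, intermittent or heavy-tailed. In \cite[Section 5]{SBchapter}, Sayin and Ba\c{s}ar list the sufficient condition for arbitrary distributions as an open problem. The progress that we are aware of concerns a single stage. There the SDP remains exact for elliptical priors \cite{MS,ML}, and finitely supported priors lead to a completely positive program whose size is the number of atoms \cite{SBquadratic}. Neither result says what the LMI is worth in a dynamic system. Independent non-Gaussian disturbances are not jointly elliptical, and the number of atoms grows exponentially with the horizon.

The difficulty is that a signal about one linear combination of non-Gaussian variables generally moves the estimates of uncorrelated combinations as well. The costs may penalize such leakage at an arbitrarily high rate, so it has to be removed exactly. Moreover, this must be done causally, and again at every stage.

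In this paper we solve the plant-independent form of the open problem. The noise consists of independent copies of an arbitrary standardized law $\mu$, and the sensor may use any causal rule driven by the control-free state, which it measures perfectly. We ask for the largest $c$ such that $c$ times any solution of the LMI is attainable. Our main contributions are the following:
\begin{itemize}
\item A factor $c$ is valid for all plants and finite horizons if, and only if, $\mu$ dominates $\Gauss(0,cI)$ in the convex order. The best factor is attained by a memoryless randomization that makes the noise Gaussian, followed by the encoder of \cite{SB}. No nonlinear rule with memory has a better worst-case guarantee.
\item The same number is the exact worst-case ratio between the benefit of persuasion under $\mu$ and under Gaussian noise. This holds even with time-invariant weights and a single type of attacker.
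\item For every $\mu$, a factor of at least a positive constant (depending on $\mu$) times $1/\ln(2\min\{m,\kappa\})$ is valid for state dimension $m$ and horizon $\kappa$. In particular, for a given dimension the guarantee does not decay with the horizon. For bounded or one-sided noise with a moment of order above two, this order is optimal. We find the exact leading constant when $\kappa\le m$, and we find it within a factor of two in general.
\end{itemize}

Section \ref{sec:prob} sets up the model. Section \ref{sec:main} gives the necessary and sufficient condition, and Section \ref{sec:log} gives the logarithmic law. Section \ref{sec:ex} contains examples, and Section \ref{sec:con} concludes. The appendices discuss the origin of the techniques and then prove the results in the order in which they are stated.

\emph{Notation:} A prime denotes transposition, $\dagger$ the Moore-Penrose inverse, and $\preceq$ the semi-definite order. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $s_{1:k}=(s_1,\ldots,s_k)$ and $a\wedge a'=\min\{a,a'\}$. For laws on $\R^d$ with finite means, $\nu\cx\mu$ means that $\int f\,d\nu\le\int f\,d\mu$ for every convex $f:\R^d\to\R$. A random vector may stand for its law in this relation.

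\section{Problem Formulation}\label{sec:prob}

Throughout, $\mu$ is a law on $\R^d$ with zero mean and identity covariance. A \emph{plant driven by $\mu$}, of dimension $m$ and horizon $\kappa$, is a system
\begin{equation}\label{eq:plant}
x_1=F_1\xi_1,\qquad x_{k+1}=Ax_k+Bu_k+F_{k+1}\xi_{k+1},\quad k=1,\ldots,\kappa,
\end{equation}
with $x_k\in\R^m$ and arbitrary deterministic matrices. Each $\xi_k$ is a stack of finitely many $d$-dimensional \emph{blocks}. All blocks of all stages are independent with law $\mu$. Their number is unrestricted, and the coordinates within a block may be dependent.

Let $\xi$ be the stack of $\xi_1,\ldots,\xi_\kappa$, with blocks $\xi^{(1)},\xi^{(2)},\ldots$ The control-free state is given by $x_0^o=0$ and $x_k^o=Ax_{k-1}^o+F_k\xi_k$. We write it as $x_k^o=\Phi_k\xi$, and we put $\Sigma_k^o=\Phi_k\Phi_k'$.

\subsection{Defense Model}

A \emph{signaling rule} draws $s_k$, with values in any standard Borel space, from an arbitrary stochastic kernel given $(x_{1:k}^o,s_{1:k-1})$. It induces
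\[
\hat x_k=\E\{x_k^o\mid s_{1:k}\},\qquad H_k=\cov\{\hat x_k\}.
\]
Let $\cH$ be the set of all tuples $H=H_{1:\kappa}$ that arise in this way. Let $\Psi$ be the set of tuples $S=S_{1:\kappa}$ of symmetric matrices that solve the LMI
\begin{equation}\label{eq:lmi}
\Sigma_k^o\succeq S_k\succeq AS_{k-1}A',\qquad k=1,\ldots,\kappa,\quad S_0=0.
\end{equation}

\begin{remark}[Information Structure]
A sensor can compute $x_k^o$ if it reads the state and the applied inputs, or if the inputs do not affect the process it observes. The linear-plus-noise rules of \cite[Section III]{SB} are equivalent to rules in our class, since the receiver can subtract the effect of its own inputs. Rules that make disclosure depend on the receiver's past actions are outside the class. \hfill$\square$
\end{remark}

\subsection{Attack and Game Models}

These are as in \cite{SB}. The inputs are chosen by a receiver whose type $\omega$ belongs to a finite set, consisting of the legitimate controller and the attackers. Knowing the signaling rule, type $\omega$ chooses $u_k$ as a measurable function of $s_{1:k}$ to minimize
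\[
\sum_{k=1}^\kappa\E\{x_{k+1}'Q^\omega x_{k+1}+u_k'R^\omega u_k\},\qquad Q^\omega\succeq0,\ R^\omega\succ0.
\]
The legitimate controller has weights $Q,R$, and against it the sensor incurs the same cost as the controller. Against an attacker, the sensor incurs $\sum_k\E\{x_{k+1}'Qx_{k+1}\}$. The sensor leads, and it minimizes its largest cost over the types.

Call a joint law of $(\xi,s_{1:\kappa})$ \emph{causal} if $\xi$ has the prescribed law and, for each $k$, the pair $(\xi_{1:k},s_{1:k})$ is independent of $\xi_{k+1:\kappa}$. The next lemma collects facts that do not depend on Gaussianity.

\begin{lemma}\label{lem:basic}
Under any causal law, the law of $(x^o_{1:\kappa},s_{1:\kappa})$ is induced by a signaling rule. The set $\cH$ is convex, and $0\in\cH\subseteq\Psi$. The cost of the sensor against type $\omega$ is an affine function $\cJ^\omega(H)$ whose coefficients do not depend on $\mu$.
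\end{lemma}

Three values are therefore of interest:
\[
V_0=\max_\omega\cJ^\omega(0),\qquad V=\inf_{H\in\cH}\max_\omega\cJ^\omega(H),\qquad V_G=\min_{S\in\Psi}\max_\omega\cJ^\omega(S).
\]
They are the cost of disclosing nothing, the value of the game, and the value of the SDP of \cite{SB}. The last is the value of the game under Gaussian noise. We call $V_0-V$ the \emph{benefit of persuasion}.

\begin{definition}[Sufficiency Factor]
The number $c_{m,\kappa}(\mu)$ is the supremum of all $c\ge0$ such that $c\Psi\subseteq\cH$ for every plant driven by $\mu$ of dimension at most $m$ and horizon at most $\kappa$.
\end{definition}

Since $\Psi$ is convex and contains $0$, every $c<c_{m,\kappa}(\mu)$ has this property. In these terms, \cite[Proposition 1]{SB} says that the factor of the Gaussian law is one.

\section{A Necessary and Sufficient Condition on the Noise}\label{sec:main}

Two characteristics of $\mu$ govern the answer:
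\begin{equation}\label{eq:gamma}
\gamma(\mu)=\max\{t\ge0:\Gauss(0,tI)\cx\mu\},\qquad
b(\mu)=\inf_{\|\theta\|=1}\operatorname{ess\,sup}\,\theta'\xi^{(1)}.
\end{equation}
We call $\gamma(\mu)\in[0,1]$ the \emph{Gaussian share} of $\mu$. The maximum is attained by Fatou's lemma, since it suffices to test nonnegative convex functions. The number $b(\mu)\in(0,\infty]$ is the distance from the mean to the boundary of the convex hull of the support. It is positive because $\E(\theta'\xi^{(1)})_+$ is positive and continuous on the unit sphere.

We use Strassen's theorem \cite{Strassen}: $z\cx\mu$ if, and only if, $z$ can be coupled with a vector $\xi^{(1)}\sim\mu$ so that $\E\{\xi^{(1)}\mid z\}=z$. Accordingly, each block $\xi^{(j)}$ can be passed on arrival through a fixed random channel whose output satisfies
\begin{equation}\label{eq:front}
g^{(j)}\sim\Gauss(0,I),\qquad \E\{\xi^{(j)}\mid g^{(j)}\}=\sqrt{\gamma(\mu)}\,g^{(j)}.
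\end{equation}
The outputs drive a simulated Gaussian plant $\tilde x_k=\Phi_kg$. Given $S\in\Psi$, put $\Gamma_k=\Sigma_k^o-AS_{k-1}A'$ and $\tilde S_k=S_k-AS_{k-1}A'$, and send
\begin{equation}\label{eq:rule}
s_k=\tilde S_k\Gamma_k^\dagger\tilde x_k+\vartheta_k,\qquad \vartheta_k\sim\Gauss(0,\tilde S_k-\tilde S_k\Gamma_k^\dagger\tilde S_k),
\end{equation}
with independent $\vartheta_k$. This last step is the encoder of \cite{SB} in a different parametrization.

\begin{proposition}[Gaussian Front End]\label{prop:front}
The rule \eqref{eq:front}--\eqref{eq:rule} yields $H=\gamma(\mu)S$.
\end{proposition}

This rule looks wasteful. It treats each block separately, without regard to the plant or to $S$, and it discloses nothing if $\mu$ is bounded. The main point of this section is that it nevertheless cannot be improved in the worst case.

Let $N$ be a power of two. The \emph{Hadamard plant} has $m=\kappa=N$, $A=I$ and $F_k=0$ for $k>1$. Its initial state $y\in\R^N$ consists of the first $N$ coordinates of a stack of blocks. Label these coordinates, in order, by the elements $1,\alpha,\alpha^2,\ldots,\alpha^{N-2},0$ of the field with $N$ elements, where $\alpha$ is a primitive element. Let $\chi_1,\ldots,\chi_N$ be the additive characters of the field, which take the values $\pm1$. The vectors $v_k=\chi_k/\sqrt N$ form an orthonormal basis. The target
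\begin{equation}\label{eq:target}
S_k^\star=v_1v_1'+\cdots+v_kv_k'
\end{equation}
belongs to $\Psi$. It asks the sensor to disclose one Hadamard coefficient of $y$ per stage.

\begin{proposition}[Hadamard Obstruction]\label{prop:had}
Let $c_N$ be the largest $c$ for which $cS^\star$ is in the closure of $\cH$. For every $\mu$,
\[
\limsup_{N\to\infty}c_N\le\gamma(\mu).
\]
If $d=1$, $\mu$ is supported on $(-\infty,b]$, and $\mu$ has a finite moment of some order $p>2$, then $\limsup_{N\to\infty}2c_N\ln N\le b^2$.
\end{proposition}

The idea of the proof is as follows. All entries of $v_k$ have the same size, so the estimates of the $N$ coordinates of $y$ move like Brownian motions with one common clock. The sensor controls the clock, but it cannot stop one coordinate without stopping all of them. We show that the empirical law of the estimated blocks is then close to Gaussian, however the clock is run. Jensen's inequality forces that Gaussian law to lie below $\mu$ in the convex order.

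The two propositions together give our first theorem.

\begin{theorem}[A Necessary and Sufficient Condition]\label{thm:main}
Let $\mu$ be any law on $\R^d$ with zero mean and identity covariance, and let $c\ge0$. The inclusion $c\Psi\subseteq\cH$ holds for every plant driven by $\mu$ if, and only if, $\Gauss(0,cI)\cx\mu$. Moreover, $c_{m,\kappa}(\mu)$ decreases to $\gamma(\mu)$ as $\min\{m,\kappa\}\to\infty$.
\end{theorem}

If $\gamma(\mu)=1$, then \eqref{eq:front} gives $\E\|\xi^{(j)}-g^{(j)}\|^2=0$. Hence the LMI is sufficient for all plants only when $\mu$ is Gaussian. Theorem \ref{thm:main} also has an exact counterpart for the game.

\begin{corollary}[Worst-Case Benefit of Persuasion]\label{cor:value}
In every game of dimension $m$ and horizon $\kappa$ driven by $\mu$,
\begin{equation}\label{eq:value}
\gamma(\mu)(V_0-V_G)\le c_{m,\kappa}(\mu)(V_0-V_G)\le V_0-V\le V_0-V_G.
\end{equation}
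For every $c>\gamma(\mu)$, there is a game driven by $\mu$, with time-invariant weights and one attacker type, in which $V_0-V<c\,(V_0-V_G)$.
\end{corollary}

\begin{remark}[One Block per Stage]
The obstruction does not require many blocks to arrive at once. A time-invariant shift register of dimension $2dN$, fed with one block per stage, can collect $y$ during $N$ silent stages and hold it for $N$ more. Imposing \eqref{eq:target} on the latter stages gives the same bounds. \hfill$\square$
\end{remark}

\section{Bounded or One-Sided Noise}\label{sec:log}

If $b(\mu)<\infty$, then $\gamma(\mu)=0$, and Proposition \ref{prop:front} is of no use. Theorem \ref{thm:main} shows that the factor must then tend to zero. We show in this section that it does so only logarithmically.

A \emph{truncated} Gaussian vector of small variance is always dominated by $\mu$. Using it in \eqref{eq:front} causes a small leakage, which we cancel exactly with a second, weaker channel. The leakage is random, so the second channel needs a budget for each stage that does not depend on its direction. The following lemma supplies such budgets. Put
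\begin{equation}\label{eq:K}
K=\min\{\kappa,16m^2\}.
\end{equation}

\begin{lemma}[Diagonal Budgets]\label{lem:budget}
For every $S\in\Psi$ there are positive semi-definite matrices $D_k$ and $\Pi_k=\mathrm{diag}\{\pi_{k1}I_d,\pi_{k2}I_d,\ldots\}$, of the size of $\cov\{\xi\}$, that vanish on the blocks arriving after stage $k$ and satisfy
\[
S_k=\Phi_k(D_1+\cdots+D_k)\Phi_k',\qquad \sum_kD_k\preceq I,\qquad\sum_k\Pi_k\preceq I,\qquad D_k\preceq K\Pi_k.
\]
\end{lemma}

The bound $16m^2$ holds for every horizon and needs no stability assumption. It is what keeps the next guarantee from decaying with time.

\begin{proposition}[Exact Cancellation of Leakage]\label{prop:cancel}
For every $\mu$ and every $0<\beta<b(\mu)$, there is $c_0=c_0(\mu,\beta)>0$ such that, for all $m$ and $\kappa$,
\[
c_{m,\kappa}(\mu)\ge\min\Big\{c_0,\ \frac{\beta^2}{2\ln K}\Big\}.
\]
The second entry is read as $+\infty$ when $K=1$.
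\end{proposition}

For an upper bound, note that a plant driven by the law of $\theta'\xi^{(1)}$, with $\|\theta\|=1$, is also a plant driven by $\mu$. We apply Proposition \ref{prop:had} to this scalar law, with $\theta$ nearly optimal in \eqref{eq:gamma} and $N$ the largest power of two not exceeding $\min\{m,\kappa\}$. Together with Proposition \ref{prop:cancel}, this proves our second theorem.

\begin{theorem}[Logarithmic Law]\label{thm:log}
Suppose that $b=b(\mu)<\infty$ and that $\mu$ has a finite moment of some order above two. Then, as $\min\{m,\kappa\}\to\infty$,
\[
\frac{(1-o(1))\,b^2}{2\ln\min\{\kappa,m^2\}}\le c_{m,\kappa}(\mu)\le\frac{(1+o(1))\,b^2}{2\ln\min\{\kappa,m\}}.
\]
In particular, $c_{m,\kappa}(\mu)=(1+o(1))\,b^2/(2\ln\kappa)$ as $\kappa\to\infty$, uniformly in $m\ge\kappa$.
\end{theorem}

\section{Illustrative Examples}\label{sec:ex}

For $d=1$, let $q$ be the quantile function of $\mu$, let $z_p$ be the standard normal $p$-quantile, and let $\varphi$ be the standard normal density. The quantile form of the convex order \cite[Section 3.A]{SS} gives
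\[
\gamma(\mu)=\inf_{0<p<1}\bigg(\frac{1}{\varphi(z_p)}\int_p^1q(u)\,du\bigg)^2.
\]

In any dimension, suppose that a block equals $\rho g$, where $g$ is standard Gaussian and $\rho\ge0$ is independent of $g$ with $\E\rho^2=1$. Then $\gamma(\mu)=(\E\rho)^2$. Conditioning on $g$ gives the lower bound, and the convex function $\|\cdot\|$ gives the upper bound. Such a block is elliptical, so the SDP is exact for one block and one stage, although it is not exact for dynamic plants unless $\rho$ is constant. Table \ref{tab:ex} lists three such laws, followed by three laws covered by Theorem \ref{thm:log}.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.3}
\caption{Worst-case factors for standardized scalar noise.}\label{tab:ex}
\centering
\begin{tabular}{l||c|c|c}
Noise & $\gamma(\mu)$ & $b(\mu)^2$ & $c_{m,\kappa}(\mu)$ for $m\ge\kappa\to\infty$\\
\hline
Laplace ($\rho^2$ exponential) & $\pi/4$ & $\infty$ & $\to\pi/4$\\
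Student, three degrees of freedom ($\rho^{-2}$ chi-squared) & $2/\pi$ & $\infty$ & $\to2/\pi$\\
Gaussian with probability $p$, zero otherwise & $p$ & $\infty$ & $\to p$\\
\hline
Uniform & $0$ & $3$ & $\sim3/(2\ln\kappa)$\\
Symmetric binary & $0$ & $1$ & $\sim1/(2\ln\kappa)$\\
Centered exponential & $0$ & $1$ & $\sim1/(2\ln\kappa)$
\end{tabular}
\end{table}

Nonlinear rules are needed for these guarantees. Take $\kappa=1$, a state $y\in\R^2$ with independent standardized Laplace coordinates, and the target $S=vv'$ with $v=(1,2)'/\sqrt5$. Suppose that a linear-plus-noise signal $s=L'y+\vartheta$ gave $H=cS$ with $c>0$. Then $L\ne0$ and $\E\{2y_1-y_2\mid s\}=0$. Hence $\E\{(2y_1-y_2)e^{iz'y}\}=0$ for all $z$ in the range of $L$, that is,
\[
\frac{2z_1}{1+z_1^2/2}=\frac{z_2}{1+z_2^2/2}.
\]
Letting $z\to0$ along a line in that range gives $z_2=2z_1$ on the line. The displayed identity then forces $z=0$, a contradiction. Thus linear-plus-noise rules attain no positive multiple of this target. By contrast, \eqref{eq:front}--\eqref{eq:rule} attains $\pi/4$ times every target in every plant with Laplace noise.

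\section{Concluding Remarks}\label{sec:con}

We have determined what the Gaussian theory of persuasion-based sensor design guarantees, uniformly over plants, under an arbitrary noise law. The answer is the Gaussian share of the noise. It is attained by solving the Gaussian SDP and placing a memoryless channel in front of the Gaussian encoder. Heavy tails can be much less harmful than a hard bound on the noise. Even a hard bound costs only a logarithmic factor in the dimension or the horizon, whichever is smaller.

Several questions remain. Our results are worst-case statements, and they do not describe $\cH$ exactly for an individual plant. For horizons much longer than the dimension, the bounds in Theorem \ref{thm:log} differ by a factor of up to two. When $\gamma(\mu)=0$ and $b(\mu)=\infty$, we know the limit of $c_{m,\kappa}(\mu)$ but not its exact rate. We have not studied the computational cost of the rule behind Proposition \ref{prop:cancel}. Finally, noisy measurements are not covered, because the optimal filter is then nonlinear.

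\appendices

\section{Novelty Relative to Earlier Work}

The LMI, the reduction in Lemma \ref{lem:basic} and the Gaussian encoder come from \cite{SAB,SB}. The link between posterior means and the convex order is classical \cite{Strassen}, and it is a standard tool in persuasion \cite{GK}. Proposition \ref{prop:front} simply combines these ingredients. The substance of this paper lies in the converse (Proposition \ref{prop:had}) and in the construction for laws with no Gaussian share (Lemma \ref{lem:budget} and Proposition \ref{prop:cancel}).

These proofs borrow ideas from other areas. The converse rests on the Skorokhod embedding and on the familiar principle that continuous martingales with small cross-variations are nearly independent. The norm estimate in Lemma \ref{lem:budget} is a time-varying version of the bound of Boyd and Doyle \cite{BD} on the peak gain of a system by its Hankel singular values. The adaptive Gaussian measurements in Proposition \ref{prop:cancel} are in the spirit of Eldan's stochastic localization \cite{Eldan}. Slowing a random walk in its critical directions is an idea from discrepancy theory \cite{LM}.

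\section{Proof of Lemma \ref{lem:basic}}

Given a causal law, let the $k$th kernel be the conditional law of $s_k$ given $(x_{1:k}^o,s_{1:k-1})$. Under the causal law, as under the resulting rule, $x_{k+1}^o-Ax_k^o$ is independent of $(x_{1:k}^o,s_{1:k})$. The two joint laws therefore agree, by induction on $k$.

A constant signal gives $H=0$. Choosing one of two rules at random, and announcing the choice in $s_1$, gives convexity. The matrices $\Sigma_k^o-H_k$ and $H_k-AH_{k-1}A'$ are the covariances of $x_k^o-\hat x_k$ and $\hat x_k-A\hat x_{k-1}$, so $\cH\subseteq\Psi$.

The signals do not depend on the inputs. Completion of squares \cite[Section III]{SB} therefore shows that the best reaction of each type is almost surely unique, and that $u_k$ is linear in $\hat x_{1:k}$ with gains that do not depend on $\mu$. Hence $x_{k+1}$ is $x_{k+1}^o$ plus a linear function of $\hat x_{1:k}$. For $l\ge k$ we have $\E\{x_l^o\hat x_k'\}=\E\{\hat x_l\hat x_k'\}=A^{l-k}H_k$. So each cost is affine in $H$, with coefficients that involve the noise only through its covariance.

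\section{Proof of Proposition \ref{prop:front}}\label{app:front}

Since $0\preceq\tilde S_k\preceq\Gamma_k$, the covariance in \eqref{eq:rule} is positive semi-definite, and $\Gamma_k\Gamma_k^\dagger\tilde S_k=\tilde S_k$. Assume inductively that $\E\{\tilde x_{k-1}\mid s_{1:k-1}\}$ has covariance $S_{k-1}$. Then the prediction error $e_k=\tilde x_k-\E\{\tilde x_k\mid s_{1:k-1}\}$ has covariance $\Gamma_k$.

The innovation $\tilde S_k\Gamma_k^\dagger e_k+\vartheta_k$ has covariance $\tilde S_k$, and its cross-covariance with $e_k$ is also $\tilde S_k$. All these vectors are jointly Gaussian, so the update of the estimate equals the innovation. Hence $\E\{\tilde x_k\mid s_{1:k}\}$ has covariance $AS_{k-1}A'+\tilde S_k=S_k$.

The construction is causal, and the signals depend on $\xi$ only through $g$. By \eqref{eq:front}, $\hat x_k=\sqrt{\gamma(\mu)}\,\E\{\tilde x_k\mid s_{1:k}\}$, which proves the claim.

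\section{Proof of Proposition \ref{prop:had}}

Below, $C$ denotes constants that depend only on $d$.

\emph{Part i) A common clock.} Take rules whose covariances converge to $c_NS^\star$, and let $\hat y_k=\E\{y\mid s_{1:k}\}$. The variables $\|\hat y_k\|^2\le\E\{\|y\|^2\mid s_{1:k}\}$ are uniformly integrable over these rules. The laws of $(y,\hat y_{1:N})$ thus have a weak limit point, with convergence of second moments along the subsequence. The identities $\E\{(y-\hat y_k)f(\hat y_{1:k})\}=0$, for bounded continuous $f$, pass to the limit. Under the limit law, therefore,
\[
\hat y_k=\E\{y\mid\hat y_{1:k}\},\qquad\cov\{\hat y_k\}=c_NS_k^\star.
\]
With $\hat y_0=0$, the increment $\hat y_k-\hat y_{k-1}$ has covariance $c_Nv_kv_k'$. It is thus of the form $\epsilon_kv_k$, where the $\epsilon_k$ are martingale differences with variance $c_N$.

The Skorokhod embedding for martingales \cite[Theorem 14.16]{Kallenberg} provides a Brownian motion $W$, with respect to some filtration, and stopping times $0=T_0\le\cdots\le T_N$ with the following properties. The increments $W_{T_k}-W_{T_{k-1}}$ have the joint law of the $\epsilon_k$, and $\E\{T_k-T_{k-1}\}=c_N$. We identify these increments with the $\epsilon_k$, and we draw $y$ from its conditional law given $\epsilon_{1:N}$ using independent randomness.

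Let $\tilde W$ be a further independent Brownian motion in $\R^N$. Let $\cF_r$ be generated by the filtration of the embedding at time $Nr$ and by $\tilde W$ up to time $r$. Define
\[
X_r=\sum_kv_k\,(W_{T_k\wedge Nr}-W_{T_{k-1}\wedge Nr}),\qquad
\Delta_k(r)=T_k\wedge Nr-T_{k-1}\wedge Nr,\qquad\tau=T_N/N.
\]
Then $X$ is an $L^2$-bounded martingale with limit $\hat y_N$, so $X_r=\E\{y\mid\cF_r\}$. Its quadratic variation is $\sum_k\Delta_k(r)v_kv_k'$, and every diagonal entry of this matrix equals $r\wedge\tau$.

The process $\|X_r\|^2-N(r\wedge\tau)$ is a uniformly integrable martingale, and $\{\tau>t\}\in\cF_t$. Hence, for every $t>0$,
\begin{equation}\label{eq:clock}
c_N=\E\tau\le t+\E(\tau-t)_+\le t+\frac1N\,\E\{\|y\|^2\,1_{\tau>t}\}.
\end{equation}
It remains to bound $\Prob\{\tau>t\}$.

\emph{Part ii) No stage takes long.} For $1\le L\le N$, let $\sigma=\tau\wedge\inf\{r:\max_k\Delta_k(r)=L\}$. We claim that
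\begin{equation}\label{eq:long}
\Prob\{\sigma<\tau\}\le C(\ln N)^2/L.
\end{equation}
Attach an independent random sign to each block of $y$. Given $y$, the signed version of each $v_k'y$ is sub-Gaussian with variance proxy at most $d\|y\|^2/N$. By symmetrization, $\E\max_k(v_k'y)^2\le C\ln N$. Doob's inequality now gives, for $h>0$,
\[
\Prob\Big\{\sup_r\max_k|v_k'X_r|\ge h\Big\}\le C\ln N/h^2.
\]
Outside this event, $\sigma<\tau$ implies that, for some $k$, the motion $W$ stays within distance $h$ of $W_{T_{k-1}}$ throughout $[T_{k-1},T_{k-1}+L]$. By the strong Markov property and the standard exit-time bound, this has probability at most $2e^{-L/h^2}$ for each $k$. The choice $h^2=L/(2\ln N)$ proves \eqref{eq:long}.

We continue the process beyond $\sigma$ by setting $Y_r=X_{r\wedge\sigma}+\tilde W_r-\tilde W_{r\wedge\sigma}$. Then
\begin{equation}\label{eq:qv}
\langle Y\rangle_r=\sum_k\Delta_k(r\wedge\sigma)\,v_kv_k'+(r-r\wedge\sigma)I,\qquad\Delta_k(r\wedge\sigma)\le L.
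\end{equation}
By L\'evy's characterization, each coordinate of $Y$ is a standard Brownian motion with respect to $(\cF_r)$. On $\{\sigma>t\}$ we have $Y_t=\E\{y\mid\cF_t\}$.

\emph{Part iii) General laws.} Fix $t>\gamma(\mu)$ and take $L=\sqrt N$. For labels $a\ne a'$, the $(a,a')$ entry of $\langle Y\rangle_t$ is $\hat\Delta(a+a')$, where $\hat\Delta(z)=N^{-1}\sum_k\Delta_k(t\wedge\sigma)\chi_k(z)$. By Parseval's identity,
\begin{equation}\label{eq:parseval}
\sum_z\hat\Delta(z)^2=\frac1N\sum_k\Delta_k(t\wedge\sigma)^2\le Lt.
\end{equation}

Let $n=\lfloor(N-1)/d\rfloor$. Choose $j,j'$ uniformly from $\{1,\ldots,n\}$, independently of each other and of everything else. Let $Z_r=(Y_r^{(j)},Y_r^{(j')})\in\R^{2d}$ consist of the two corresponding blocks of $Y_r$.

For two distinct positions in $Z$, the sum of their labels takes any given value with probability at most $1/n$. If the positions lie in different halves of $Z$, this follows by conditioning on $j'$. If both lie in the first half, the sum is $\alpha^{d(j-1)}(\alpha^i+\alpha^{i'})$ with $0\le i<i'<d$, which is injective in $j$. The second half is handled in the same way.

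By \eqref{eq:parseval}, each off-diagonal entry of $\langle Z\rangle_t$ thus has mean square at most $(Lt+t^2)/n$, where the term $t^2$ accounts for coinciding labels. This bound tends to zero. The diagonal entries equal $t$, so $\langle Z\rangle_t$ is bounded and converges to $tI$ in probability. For every $\lambda\in\R^{2d}$,
\[
\E\exp\big(i\lambda'Z_t+\tfrac12\lambda'\langle Z\rangle_t\lambda\big)=1.
\]
Consequently $Z_t$ converges in law to $\Gauss(0,tI_{2d})$. Computing first and second moments, we obtain, for every bounded continuous $f$,
\begin{equation}\label{eq:lln}
\frac1n\sum_{j\le n}f(Y_t^{(j)})\to\int f\,d\Gauss(0,tI_d)\quad\text{in }L^2.
\end{equation}

Since $t>\gamma(\mu)$, some convex $f$ has $\int f\,d\Gauss(0,tI)>\int f\,d\mu$. Both laws have mean zero, so after subtracting an affine function we may assume that $f\ge0$. Choose a finite $M$ with $\int(f\wedge M)\,d\Gauss(0,tI)>\int f\,d\mu$. Conditional Jensen's inequality gives
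\[
\E\Big\{1_{\sigma>t}\,\frac1n\sum_{j\le n}(f\wedge M)(Y_t^{(j)})\Big\}\le\E\Big\{1_{\sigma>t}\,\frac1n\sum_{j\le n}f(y^{(j)})\Big\}.
\]
By \eqref{eq:lln} and the law of large numbers, both averages converge in $L^1$ to constants, and the constant on the left is strictly larger. This forces $\Prob\{\sigma>t\}\to0$. By \eqref{eq:long}, $\Prob\{\tau>t\}\to0$ as well.

The squared coordinates of $y$ are uniformly integrable, so the last term of \eqref{eq:clock} tends to zero. Thus $\limsup c_N\le t$, and the first claim follows.

\emph{Part iv) One-sided laws.} Now let $d=1$ and $y_a\le b$ for all $a$. Fix $\delta\in(0,1/3)$, and take
\[
t=\frac{b^2}{2(1-3\delta)\ln N},\qquad L=N^\delta,\qquad \zeta=\sum_a(Y_{t,a}-b)_+.
\]
On $\{\sigma>t\}$ we have $\zeta=0$. Let $P_r$ be the vector martingale with entries $\Prob\{Y_{t,a}>b\mid\cF_r\}$. Each coordinate of $Y$ is a Brownian motion, so It\^o's formula, applied coordinate by coordinate, gives $\zeta=\E\zeta+\int_0^tP_r'\,dY_r$. The Gaussian tail asymptotics give
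\[
\E\zeta=N^{3\delta+o(1)},\qquad\E\|P_t\|^2=N^{3\delta+o(1)}.
\]
By \eqref{eq:qv}, Doob's $L^2$ inequality and the orthonormality of the $v_k$,
\[
\mathrm{Var}\,\zeta\le L\sum_k\E\sup_{r\le t}(v_k'P_r)^2+\int_0^t\E\|P_r\|^2dr\le(4L+t)\,\E\|P_t\|^2.
\]
Chebyshev's inequality yields $\Prob\{\sigma>t\}\le\Prob\{\zeta=0\}\le N^{-2\delta+o(1)}$. With \eqref{eq:long}, we get $\Prob\{\tau>t\}\le N^{-\delta+o(1)}$.

By H\"older's inequality, the last term of \eqref{eq:clock} is at most $(\E|y_a|^p)^{2/p}\,\Prob\{\tau>t\}^{1-2/p}=o(1/\ln N)$. Hence $\limsup2c_N\ln N\le b^2/(1-3\delta)$. Letting $\delta\to0$ completes the proof.

\section{Proof of Corollary \ref{cor:value}}

Lemma \ref{lem:basic} gives $V_G\le V\le V_0$. Let $S$ attain $V_G$ and let $0\le c<c_{m,\kappa}(\mu)$. Then $cS\in\cH$, and convexity of $\max_\omega\cJ^\omega$ gives $V\le(1-c)V_0+cV_G$. With Proposition \ref{prop:front}, this proves \eqref{eq:value}.

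Now let $c>\gamma(\mu)$. By Proposition \ref{prop:had}, for large $N$ the point $cS^\star$ lies outside the closure of the convex set $\cH$ of the Hadamard plant. Hence there are symmetric matrices $\Xi_k$ such that $\ell(H)=\sum_k\trace\{\Xi_kH_k\}$ satisfies
\begin{equation}\label{eq:sep}
c\,\ell(S^\star)<\inf_{H\in\cH}\ell(H).
\end{equation}

We realize $\ell$ in a game with horizon $N$. The state is a pair $(z_k,a_k)$, and each part consists of $N+1$ registers in $\R^N$. The part $z_k$ is an uncontrolled shift register that holds $y$ in register $k$ and zeros elsewhere. The part $a_k$ obeys $a_1=0$ and $a_{k+1}=u_k$. The signaling rules are exactly those of the Hadamard plant, and we keep writing $H_k=\cov\{\hat y_k\}$.

The attacker has stage cost $\|a_{k+1}-2z_{k+1}\|^2+\|u_k\|^2$. It therefore places $\hat y_k$ in register $k+1$ of $u_k$ and zeros elsewhere. The state cost of the system is $\|a_{k+1}-Mz_{k+1}\|^2$, where $M$ is block diagonal with block $k+1$ equal to $(I-\Xi_k)/2$. Expanding the square shows that the cost of the sensor under attack is a constant plus $\ell(H)$.

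Give the legitimate controller the weight $R=\varepsilon I$. Without information both types apply zero inputs, so the constant above is $V_0$. Hence $V_0-V\le-\inf_\cH\ell$. The legitimate controller can imitate the attacker, so its cost exceeds the cost under attack by at most $\varepsilon N^2$. Under Gaussian noise $S^\star$ is attainable, and thus $V_0-V_G\ge-\ell(S^\star)-\varepsilon N^2$. For small $\varepsilon$, \eqref{eq:sep} gives $V_0-V<c\,(V_0-V_G)$.

\section{Proof of Lemma \ref{lem:budget}}

\emph{Part i) Lifting to the noise space.} Apply \eqref{eq:rule} to the plant driven by a standard Gaussian vector $g$. Let $\iota_k$ be the innovation of $s_k$, expressed in coordinates in which it has identity covariance. Put $U_k=\E\{\iota_kg'\}$ and $D_k=U_k'U_k$. Then $\E\{g\mid s_{1:k}\}=\sum_{l\le k}U_l'\iota_l$, which gives the formula for $S_k$ by Appendix \ref{app:front}.

The matrix $U$ obtained by stacking the $U_k$ is the cross-covariance of two standard Gaussian vectors. So $\|U\|\le1$, that is, $\sum_kD_k\preceq I$. By causality, $U_k$ vanishes on the blocks that arrive after stage $k$. If $K=\kappa$, we finish by taking $\Pi_k$ to be $1/\kappa$ times the projection onto the blocks that have arrived by stage $k$. It remains to treat $K=16m^2$.

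By the Kalman recursion, $\iota_{k:\kappa}$ is a linear function of the prediction error $e_k\in\R^m$, of $\vartheta_{k:\kappa}$, and of the blocks that arrive after stage $k$. Only $e_k$ is correlated with the blocks that have arrived by stage $k$. Hence the submatrix of $U$ with rows from stages $\ge k$ and columns from stages $\le k$ has rank at most $m$.

\emph{Part ii) A bound on absolute values.} Let $U_{lj}\in\R^{1\times d}$ be the part of row $l$ of $U$ that belongs to block $j$, and let $M_{lj}=\|U_{lj}\|$. We claim that $\|M\|\le4m$. It suffices to show that $p'Mq\le4m$ for unit vectors $p,q$ with positive entries.

Divide $[0,2]$ into consecutive intervals, stage by stage. In each stage, first place an interval $I_j$ of length $q_j^2$ for each arriving block $j$. Then place an interval $J_l$ of length $p_l^2$ for each row $l$ of that stage. Define a kernel by $\mathcal U=U_{lj}/(p_lq_j)$ on $J_l\times I_j$, and by $\mathcal U=0$ elsewhere. It vanishes unless its first argument exceeds its second. In the orthonormal systems $1_{I_j}/q_j$ and $1_{J_l}/p_l$, the associated integral operator has the matrix $U$, so it is a contraction.

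Fix $z\in[0,2]$. By Part i), the restriction of $\mathcal U(v,w)$ to $w<z<v$ has rank at most $m$ and norm at most one. Its singular value decomposition has the form $\sum_{i\le m}\lambda_if_i(v)h_i(w)'$, where $0\le\lambda_i\le1$ and the $f_i,h_i$ are step functions with $L^2$ norms at most one. Since all the functions involved are step functions, this identity holds off finitely many horizontal and vertical lines. The Cauchy-Schwarz inequality then gives $\int_0^\infty\|\mathcal U(z+r,z-r)\|\,dr\le m$. Therefore
\[
p'Mq=\iint\|\mathcal U(v,w)\|\,dv\,dw=2\int_0^2\!\!\int_0^\infty\|\mathcal U(z+r,z-r)\|\,dr\,dz\le4m.
\]

\emph{Part iii) The budgets.} Apply the Perron-Frobenius theorem to each irreducible component of $\big[\begin{smallmatrix}0&M\\M'&0\end{smallmatrix}\big]$. This yields positive vectors $p,q$ with $Mq\le4mp$ and $M'p\le4mq$, entry by entry. Set
\[
\pi_{kj}=\frac{1}{4mq_j}\sum_{l\text{ in stage }k}p_lM_{lj}.
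\]
Then $\sum_k\pi_{kj}\le1$, and $\pi_{kj}=0$ before block $j$ arrives. For any vector $x$ with blocks $x^{(j)}$,
\[
\Big(\sum_jU_{lj}x^{(j)}\Big)^2\le\Big(\sum_jM_{lj}q_j\Big)\sum_j\frac{M_{lj}}{q_j}\|x^{(j)}\|^2\le4mp_l\sum_j\frac{M_{lj}}{q_j}\|x^{(j)}\|^2.
\]
Summing over the rows $l$ of stage $k$ gives $D_k\preceq16m^2\,\Pi_k$.

\section{Proof of Proposition \ref{prop:cancel}}

Choose $\beta<b_1<b_2<b(\mu)$, $\delta\in(0,1)$ and $q>1$ such that $(1-\delta)^3b_1^2/q^2\ge\beta^2$. The constants $t_0$, $a$ and $C$ below depend only on $\mu$ and on these choices. They do not depend on the plant.

\emph{Part i) Two channels.} Let $p_0=\inf_{\|\theta\|=1}\mu\{x:\theta'x>b_2\}$. This is the infimum of a positive lower semi-continuous function on a compact set, so $p_0>0$. We claim that
\begin{equation}\label{eq:small}
\E z=0,\quad\|z\|\le b_2,\quad\E\|z\|\le p_0b_2\qquad\Longrightarrow\qquad z\cx\mu.
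\end{equation}
It suffices to test convex functions with $f\ge f(0)=0$. Let $f^*$ be the maximum of $f$ on the ball of radius $b_2$. By convexity, $\E f(z)\le f^*\,\E\|z\|/b_2\le p_0f^*$. If $f^*>0$, then the open convex set $\{f<f^*\}$ misses a point of the ball, so it lies in a half-space $\{\theta'x\le b_2\}$ with $\|\theta\|=1$. Hence $\int f\,d\mu\ge p_0f^*$, which proves \eqref{eq:small}.

Fix a smooth, odd, compactly supported map $\psi:\R^d\to\R^d$ such that $\|\psi\|\le b_2$, and $\psi(x)=x$ for $\|x\|\le b_1$. Let $\phi$ apply the function $a\arctan(\cdot)$ to each coordinate. By \eqref{eq:small}, we can choose $a>0$ and $t_0>0$ so that, for a standard Gaussian block $g^{(1)}$,
\begin{equation}\label{eq:two}
\psi(\sqrt t\,g^{(1)})\cx\mu\quad\text{for }t\le t_0,\qquad\phi(g^{(1)})\cx\mu.
\end{equation}
Both maps act block by block on stacked vectors. We write $\nabla\psi$ and $\nabla\phi$ for their Jacobians.

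\emph{Part ii) The signal.} Fix a plant of dimension at most $m$ and horizon at most $\kappa$. Fix $S\in\Psi$, the matrices $D_k,\Pi_k$ of Lemma \ref{lem:budget}, and a number $0<t\le t_0$. Also fix orthogonal projections $P_1,\ldots,P_\kappa$ of the noise space, to be chosen in Part v).

Let $W$ be a standard Brownian motion in the noise space, with natural filtration $(\cF_r)_{0\le r\le\kappa}$. The signal $s_k$ will be the path of $W$ on $[k-1,k]$. Below, $k$ always denotes the stage with $r\in(k-1,k]$.

We define two Gaussian beliefs, $\nu_r^g=\Gauss(\hat g_r,C_r^g)$ and $\nu_r^h=\Gauss(\hat h_r,C_r^h)$. Both start at $\Gauss(0,I)$ and evolve by
\begin{equation}\label{eq:sde}
d\hat g_r=G_r^g\,dW_r,\quad dC_r^g=-G_r^g(G_r^g)'dr,\qquad
d\hat h_r=G_r^h\,dW_r,\quad dC_r^h=-G_r^h(G_r^h)'dr,
\end{equation}
where
\begin{align*}
J_r&=\int\big(I-\nabla\psi(\sqrt t\,x)\big)\,\nu_r^g(dx),&
\Lambda_r&=\int\nabla\phi(x)\,\nu_r^h(dx),\\
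M_r&=\frac{(1-\delta)\sqrt t}{\delta}\,\Lambda_r^{-1}J_rD_k^{1/2}P_k,&
\Theta_r&=(I+M_r'\Pi_k^\dagger M_r)^{-1/2},\\
G_r^g&=D_k^{1/2}P_k\Theta_r,&G_r^h&=M_r\Theta_r.
\end{align*}
Here $J_r$ measures the leakage caused by truncation, $M_r$ is the correction it calls for, and $\Theta_r$ slows disclosure to keep the correction within budget.

The matrix $J_r$ is block diagonal, and $\Lambda_r$ is diagonal with positive entries. Since $D_k\preceq K\Pi_k$, the range of $M_r$ lies in the range of $\Pi_k$. It follows that
\begin{equation}\label{eq:budget}
G_r^g(G_r^g)'\preceq D_k,\qquad G_r^h(G_r^h)'=M_r(I+M_r'\Pi_k^\dagger M_r)^{-1}M_r'\preceq\Pi_k.
\end{equation}

The Gaussian average of a function with bounded first and second derivatives is Lipschitz in the mean and the covariance. Extend the coefficients of \eqref{eq:sde} to all symmetric $C^g,C^h$ by taking positive parts. They are then locally Lipschitz on each stage, and they are bounded by \eqref{eq:budget}. So \eqref{eq:sde} has a unique strong solution on $[0,\kappa]$. By \eqref{eq:budget} and Lemma \ref{lem:budget}, both covariances remain positive semi-definite.

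\emph{Part iii) Coupling the signal with the noise.} Given $\cF_\kappa$, draw $g\sim\nu_\kappa^g$ and $h\sim\nu_\kappa^h$. For every $\lambda$, the process $\exp(i\lambda'\hat g_r-\frac12\lambda'C_r^g\lambda)$ is a bounded martingale. Hence the conditional law of $g$ given $\cF_r$ is $\nu_r^g$, and in particular $g$ is standard Gaussian.

By \eqref{eq:budget}, up to time $k$ the matrices $G_r^g$ have zero rows in the blocks that arrive after stage $k$. Under $\nu_k^g$, those blocks are therefore standard Gaussian and independent of the others. So they are independent of $\cF_k$ and the earlier blocks taken together. The same statements hold for $h$.

Now toss an independent coin, which is not disclosed. With probability $1-\delta$, draw each $\xi^{(j)}$ independently from the Strassen kernel for \eqref{eq:two} with mean $\psi(\sqrt t\,g^{(j)})$. With probability $\delta$, use instead the kernel with mean $\phi(h^{(j)})$. Each branch gives a causal law, and the two laws have the same marginal for $\xi$. Their mixture is therefore causal. Its posterior mean is
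\[
\hat\xi_r=\E\{\xi\mid\cF_r\}=(1-\delta)\int\psi(\sqrt t\,x)\,\nu_r^g(dx)+\delta\int\phi(x)\,\nu_r^h(dx),\qquad\hat\xi_0=0.
\]
In It\^o's formula, the second-order terms cancel against the decrease of the covariances, by the heat equation. (For singular covariances, add $\varepsilon I$ to them and let $\varepsilon\to0$.) We obtain
\[
d\hat\xi_r=\big[(1-\delta)\sqrt t\,(I-J_r)G_r^g+\delta\Lambda_rG_r^h\big]dW_r=(1-\delta)\sqrt t\,D_k^{1/2}P_k\Theta_r\,dW_r.
\]
The terms containing $J_r$ have canceled exactly. Consequently
\begin{equation}\label{eq:incr}
\cov\{\hat\xi_k-\hat\xi_{k-1}\}=D_k^{1/2}X_kD_k^{1/2},\qquad X_k=(1-\delta)^2t\int_{k-1}^kP_k\,\E\{\Theta_r^2\}\,P_k\,dr.
\end{equation}

\emph{Part iv) The slowdown is small.} Let $J_r^{(j)}$ and $\Lambda_r^{(j)}$ denote the $j$th diagonal blocks. The definition of $\psi$ and Jensen's inequality give
\[
\|J_r^{(j)}\|\le\sup\|I-\nabla\psi\|\cdot\Prob\{\sqrt t\,\|g^{(j)}\|>b_1\mid\cF_r\},\qquad
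\|(\Lambda_r^{(j)})^{-1}\|\le a^{-1}\,\E\{1+\|h^{(j)}\|^2\mid\cF_r\}.
\]
Each moment of the second bound is at most a constant, because $h^{(j)}$ is standard Gaussian. Also, $\Prob\{\|g^{(j)}\|>x\}\le(1-1/q)^{-d/2}e^{-x^2/(2q)}$ for $x>0$. H\"older's inequality with exponent $q$ thus yields
\[
\E\|(\Lambda_r^{(j)})^{-1}J_r^{(j)}\|^2\le\epsilon:=C\exp\big(-b_1^2/(2q^2t)\big).
\]
The matrix $\Pi_k$ is scalar on each block, so $\E\{J_r'\Lambda_r^{-1}\Pi_k^\dagger\Lambda_r^{-1}J_r\}\preceq\epsilon\,\Pi_k^\dagger$. Moreover, $D_k\preceq K\Pi_k$ implies $D_k^{1/2}\Pi_k^\dagger D_k^{1/2}\preceq KI$. Hence
\[
\E\{\Theta_r^2\}\succeq I-\E\{M_r'\Pi_k^\dagger M_r\}\succeq(1-tK\epsilon/\delta^2)\,I.
\]
Decrease $t_0$ so that $Ct_0\le\delta^3$, and take $t=\min\{t_0,\,b_1^2/(2q^2\ln K)\}$. Then $K\epsilon\le C$, and so $\E\{\Theta_r^2\}\succeq(1-\delta)I$. With $c^*=(1-\delta)^3t$, the matrices in \eqref{eq:incr} satisfy
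\begin{equation}\label{eq:X}
X_k=P_kX_kP_k\succeq c^*P_k.
\end{equation}

\emph{Part v) Meeting the target exactly.} Let $\mathcal X$ be the set of tuples $X_{1:\kappa}$ of symmetric matrices for which, under some causal law, the increments of $\E\{\xi\mid s_{1:k}\}$ have covariances $D_k^{1/2}X_kD_k^{1/2}$. This set is convex, by announced randomization.

Given symmetric matrices $Y_1,\ldots,Y_\kappa$, let $P_k$ project onto the span of the eigenvectors of $Y_k$ with positive eigenvalues. By \eqref{eq:X},
\[
\sup_{X\in\mathcal X}\sum_k\trace\{Y_kX_k\}\ge c^*\sum_k\trace\{P_kY_kP_k\}.
\]
The right side is the support function of the set $\{X:0\preceq X_k\preceq c^*I\text{ for all }k\}$. The closure of $\mathcal X$ therefore contains this set. A convex set in finite dimensions contains the interior of its closure, so $(cI,\ldots,cI)\in\mathcal X$ for every $0<c<c^*$.

The corresponding causal law gives $H_k=c\,\Phi_k(D_1+\cdots+D_k)\Phi_k'=cS_k$. By Lemma \ref{lem:basic}, $cS\in\cH$. Hence
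\[
c_{m,\kappa}(\mu)\ge c^*\ge\min\big\{(1-\delta)^3t_0,\ \beta^2/(2\ln K)\big\},
\]
which is the claim with $c_0=(1-\delta)^3t_0$.

\begin{thebibliography}{99}
\bibitem{SB} M. O. Sayin and T. Ba\c{s}ar, ``Persuasion-based robust sensor design against attackers with unknown control objectives,'' \emph{IEEE Trans. Autom. Control}, vol. 66, 2021; arXiv:1901.10618.
\bibitem{KG} E. Kamenica and M. Gentzkow, ``Bayesian persuasion,'' \emph{Amer. Econ. Rev.}, vol. 101, no. 6, pp. 2590--2615, 2011.
\bibitem{Tamura} W. Tamura, ``Bayesian persuasion with quadratic preferences,'' working paper, 2018.
\bibitem{SAB} M. O. Sayin, E. Akyol, and T. Ba\c{s}ar, ``Hierarchical multistage Gaussian signaling games in noncooperative communication and control systems,'' \emph{Automatica}, vol. 107, pp. 9--20, 2019.
\bibitem{SBchapter} M. O. Sayin and T. Ba\c{s}ar, ``Deception-as-defense framework for cyber-physical systems,'' arXiv:1902.01364.
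\bibitem{MS} S. Malamud and A. Schrimpf, ``Persuasion by dimension reduction,'' arXiv:2110.08884.
\bibitem{ML} O. Massicot and C. Langbort, ``Almost-Bayesian quadratic persuasion (extended version),'' arXiv:2212.13619.
\bibitem{SBquadratic} M. O. Sayin and T. Ba\c{s}ar, ``Bayesian persuasion with state-dependent quadratic cost measures,'' arXiv:1907.09070.
\bibitem{Strassen} V. Strassen, ``The existence of probability measures with given marginals,'' \emph{Ann. Math. Statist.}, vol. 36, pp. 423--439, 1965.
\bibitem{SS} M. Shaked and J. G. Shanthikumar, \emph{Stochastic Orders}. Springer, 2007.
\bibitem{GK} M. Gentzkow and E. Kamenica, ``A Rothschild-Stiglitz approach to Bayesian persuasion,'' \emph{Amer. Econ. Rev.}, vol. 106, no. 5, pp. 597--601, 2016.
\bibitem{BD} S. Boyd and J. Doyle, ``Comparison of peak and RMS gains for discrete-time systems,'' \emph{Systems Control Lett.}, vol. 9, pp. 1--6, 1987.
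\bibitem{Eldan} R. Eldan, ``Thin shell implies spectral gap up to polylog via a stochastic localization scheme,'' \emph{Geom. Funct. Anal.}, vol. 23, pp. 532--569, 2013.
\bibitem{LM} S. Lovett and R. Meka, ``Constructive discrepancy minimization by walking on the edges,'' \emph{SIAM J. Comput.}, vol. 44, pp. 1573--1582, 2015.
\bibitem{Kallenberg} O. Kallenberg, \emph{Foundations of Modern Probability}, 2nd ed. Springer, 2002.
\end{thebibliography}

\end{document}
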